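\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2.3cm,right=2.3cm,top=3cm,bottom=3cm]{geometry}
\usepackage{hyperref}

\newcommand\Mult{\mathrm{Mult}}
\newcommand\E{\mathbb E}
\newcommand\CC{\mathbb C}
\newcommand\Sy{\mathfrak S}
\newcommand\sym{\mathrm{sym}}
\newcommand\br[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\cum}{cum}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{coroll}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\title[The operator-valued S-transform at finite matrix size]{Expected minors, Jucys--Murphy elements \\ and the operator-valued S-transform at finite matrix size}
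\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that the twisted multiplicativity of the operator-valued S-transform holds exactly at finite size $N$, for independent random matrices over $M_d(\CC)$ that are invariant under signed permutations and whose matrices of expected minors are invertible. The finite transform is a quotient of two such matrices, and its variable is a Jucys--Murphy element. For a Haar-rotated matrix with invertible expectation, it agrees with Dykema's transform up to $O(n/N^2)$ for minors of size $n$ up to a small multiple of $N$, with constants depending only on the norms of the matrix and of the inverse of its expectation. The known identity for free variables, over any unital algebra in characteristic zero, follows by letting $N\to\infty$.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}
\label{sec:intro}

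Freeness with amalgamation over an algebra $B$ describes, among other things, independent random matrices with entries in $B$ when their size tends to infinity. Its calculus is that of formal series of multilinear functions on $B$ \cite{Dyk07}; see \cite{MS} for general background. For products, the central tool is the S-transform, which Voiculescu introduced in the scalar case \cite{Voi87}. If $a$ and $b$ are free over $B$ and have invertible expectations, then
\begin{equation}
\label{eq:dykema}
 S_{ab}=S_b\cdot S_a\circ(S_b^{-1}\cdot I\cdot S_b),
\end{equation}
where $I$ is the identity series and composition is carried out before multiplication.

This twisted multiplicativity is due to Dykema \cite{Dyk06,Dyk07}. It is the main theorem of Ebrahimi-Fard and Ringeard \cite[Theorem 4.7]{ER}, who prove it with planar binary trees; further proofs are in \cite{EG,Spe}. Other work treats its group structure \cite{ER2}, its relation to analytic subordination \cite{BSTV}, and versions for bi-free, infinitesimally free and conditionally free variables \cite{Sko,Tse,Gil}. For scalar variables, products are studied at second order in \cite{ALS}, and through the asymptotics of spherical integrals in \cite{CDNT}. These results assume some form of exact freeness, or pass to a limit. Our aim is to show that \eqref{eq:dykema} is the limit of an identity of the same shape which holds exactly, with no freeness assumption, at each finite matrix size.

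Let $B=M_d(\CC)$, and let $A\in M_N(B)$ be a random matrix with finite moments whose law is invariant under conjugation by $N\times N$ signed permutation matrices. Choose one row in each of the first $n$ block rows of $A$, and one column in each of the first $n$ block columns. The expectations of the resulting minors form a matrix $F_n(A)\in B^{\otimes n}$. When these matrices are invertible, we define a polynomial $S^N_A$ by
$$
 S^N_A(X_n)=F_{n+1}(A)^{-1}\big(1\otimes F_n(A)\big),
 \qquad X_n=-\frac1N\big((0\,1)+\cdots+(0\,n)\big)\in B\otimes B^{\otimes n},
$$
where the transpositions exchange tensor factors. Thus the variable is a rescaled Jucys--Murphy element. The main result, Theorem \ref{thm:main}, states that for two independent such matrices and $X=X_n$,
\begin{equation}
\label{eq:main_intro}
 S^N_{AA'}(X)=S^N_{A'}(X)\;S^N_A\big(S^N_{A'}(X)^{-1}\,X\,S^N_{A'}(X)\big).
\end{equation}
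For positive definite matrices, invertibility is automatic and \eqref{eq:main_intro} holds for every $n<N$.

Two further results tie $S^N$ to Dykema's transform. Let $a\in M_N(B)$ have norm at most one, and let its $B$-valued expectation have an inverse of norm at most $\kappa$. If $U$ is a Haar unitary of size $N$, then Theorem \ref{thm:estimate} gives
\begin{equation}
\label{eq:estimate_intro}
 \big\|S^N_{UaU^*}(X_n)-S_a(X_n)\big\|\le 200\,\kappa^5\,\frac{n}{N^2}
 \qquad\text{for } n\le\frac{N}{16\kappa^2},
\end{equation}
together with a similar bound for the product of two independently rotated matrices. The block size $d$ does not enter, and $a$ need not be normal. Secondly, \eqref{eq:main_intro} and standard facts on Haar unitaries imply \eqref{eq:dykema} in the full generality of \cite{ER}, that is, over every unital algebra in characteristic zero and without traciality (Corollary \ref{cor:dykema}). In this sense Theorem \ref{thm:main} strengthens the main theorem of \cite{ER}, although it is itself a statement about $B=M_d(\CC)$.

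For $d=1$ there is no twist, and $S^N_A$ is, up to a shift of the argument, the finite S-transform of Arizmendi, Fujie, Perales and Ueda \cite{AFPU}. The idea of dividing consecutive expected minors is taken from there. Their transform is multiplicative for the finite free convolution of Marcus, Spielman and Srivastava \cite{MSS}, so \eqref{eq:main_intro} is a common extension of that identity and of \eqref{eq:dykema}. We know of no earlier operator-valued version. For polynomials with nonnegative roots, \cite{AFPU} proves convergence on the whole interval of definition; see also \cite{DGH} for finite differences. Our estimate \eqref{eq:estimate_intro} is local and does not contain their convergence theorem.

Several other ingredients are known. Averaging the Cauchy--Binet formula over signed permutations comes from \cite{MSS,Mar}. Jucys--Murphy elements were connected with free probability by Biane \cite{Bia}. Our use of Schur--Weyl duality is that of the Weingarten calculus \cite{CS}. The induction behind \eqref{eq:estimate_intro} is a noncommutative form of the usual argument with ratios of polymer partition functions \cite{GK}.

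\medskip

The paper is organised as follows. Section \ref{sec:interpolation} explains how to evaluate multilinear series at Jucys--Murphy elements, and how to interpolate at these points. In Section \ref{sec:finite} we define the finite S-transform, prove \eqref{eq:main_intro}, and derive an exact fixed point equation. Section \ref{sec:free} uses this equation to prove \eqref{eq:estimate_intro} and to pass to the limit. Appendix \ref{app:general} contains the step from matrices to arbitrary algebras.

\section{Multilinear series and Jucys--Murphy elements}
\label{sec:interpolation}

\subsection{Series of multilinear functions}

In this subsection $B$ is a unital algebra over a field of characteristic zero. The conventions are those of \cite{Dyk07,ER}.

\begin{defn}
Let $\Mult[[B]]$ be the set of sequences $f=(f_k)_{k\ge0}$ of $k$-linear maps $f_k:B^k\to B$, with $f_0\in B$. The product, and the composition when $g_0=0$, are
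\begin{align*}
 (fg)_k(x_1,\ldots,x_k)&=\sum_{l=0}^k f_l(x_1,\ldots,x_l)\,g_{k-l}(x_{l+1},\ldots,x_k),\\
 (f\circ g)_k(x_1,\ldots,x_k)&=\sum_{\substack{k_1+\cdots+k_l=k\\k_i\ge1}}f_l\big(g_{k_1}(x_1,\ldots,x_{k_1}),\ldots,g_{k_l}(x_{k-k_l+1},\ldots,x_k)\big).
\end{align*}
Their units are denoted by $1$ and $I$, and inverses by $f^{-1}$ and $f^{\circ-1}$. A \emph{polynomial} is a series with finitely many nonzero terms. We write $f^\sym$ for the series obtained by averaging each $f_k$ over the permutations of its arguments, and call $f$ \emph{symmetric} if $f=f^\sym$.
\end{defn}

The symmetrisation of a product or composition depends only on the symmetrisations of the two series. If $C$ is another unital algebra, each $f_k$ extends to $B\otimes C$ by
\begin{equation}
\label{eq:extension}
 f_k(x_1\otimes c_1,\ldots,x_k\otimes c_k)=f_k(x_1,\ldots,x_k)\otimes c_1\cdots c_k .
\end{equation}
This extension respects products and compositions. For $Y\in B\otimes C$ we put $f(Y)=\sum_kf_k(Y,\ldots,Y)$ when the sum is finite or convergent. For invertible $c\in C$, identified with $1\otimes c$,
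\begin{equation}
\label{eq:similarity}
 c^{-1}f_k(Y_1,\ldots,Y_k)\,c=f_k(c^{-1}Y_1c,\ldots,c^{-1}Y_kc),
 \qquad c^{-1}f(Y)\,c=f(c^{-1}Yc).
\end{equation}

Let $a$ belong to a $B$-valued probability space with expectation $E_B$, and let $E_B(a)$ be invertible. Its moment series, cumulant series and S-transform are given by
$$
 M^a_k(x_1,\ldots,x_k)=E_B(ax_1a\cdots x_ka),\qquad
 IM^a=(IK^a)\circ(I+IM^aI),\qquad IS_a=(IK^a)^{\circ-1}.
$$
Write $(IM^a)^{\circ-1}=I\Sigma_a$. Then
\begin{equation}
\label{eq:Sigma}
 \Sigma_a^{-1}=M^a\circ(I\Sigma_a),\qquad S_a=(1+I)\,\Sigma_a .
\end{equation}
The first equation is \cite[Lemma 3.5]{ER} and determines $\Sigma_a$ recursively. The second follows on composing the moment-cumulant relation on the right with $I\Sigma_a$.

\subsection{Jucys--Murphy elements}

From now on $B=M_d(\CC)$, with matrix units $e_{pq}$, unless stated otherwise. We fix $N\ge1$ and set
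$$
 \hbar=-1/N .
$$
For a finite set $R$ of nonnegative integers, called sites, let $B_R=\bigotimes_{i\in R}B$, with the operator norm. We regard $B_R$ as a subalgebra of $B_{R'}$ for $R\subseteq R'$, and write $x^{(i)}$ for the copy of $x\in B$ at the site $i$. A permutation $\sigma\in\Sy_R$ permutes the factors of $(\CC^d)^{\otimes R}$. It thus defines a unitary element of $B_R$, again denoted by $\sigma$, with $\sigma x^{(i)}\sigma^{-1}=x^{(\sigma(i))}$.

The site $0$ is distinguished. For $R\subseteq[n]=\{1,\ldots,n\}$ we abbreviate $\{0\}\cup R$ to $0R$. Multilinear maps act on $B_{0R}=B\otimes B_R$ by \eqref{eq:extension}, and an element of $B$ without superscript sits at the site $0$.

\begin{defn}
For $j\ge1$ and $R\subseteq[n]$, let
$$
 t_j=(0\,j)=\sum_{p,q}e_{pq}^{(0)}e_{qp}^{(j)},\qquad X_R=\hbar\sum_{j\in R}t_j,\qquad X_n=X_{[n]} .
$$
For $f\in\Mult[[B]]$ and $|R|=k$, let
$$
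 f\br R=\sum f_k(t_{j_1},\ldots,t_{j_k})\in B_{0R},
$$
where $(j_1,\ldots,j_k)$ runs over the orderings of $R$.
\end{defn}

\begin{lem}
\label{lem:bracket}
We have $f\br R=f^\sym\br R$. The map $f_k\mapsto f\br{[k]}$ is a linear bijection from the symmetric $k$-linear maps onto the elements of $B_{0[k]}$ that commute with $\Sy_k$. Moreover,
\begin{align}
 (fg)\br R&=\sum_{R=J\sqcup L}f\br J\,g\br L,\label{eq:br_prod}\\
 \big(f\circ(Ig)\big)\br R&=\sum_{k\ge0}\ \sum_{R=\{j_1\}\sqcup L_1\sqcup\cdots\sqcup\{j_k\}\sqcup L_k}f_k\big(t_{j_1}g\br{L_1},\ldots,t_{j_k}g\br{L_k}\big),\label{eq:br_comp}
\end{align}
where the sets $J,L,L_i$ may be empty.
\end{lem}

\begin{proof}
The element
$$
 f_k(t_1,\ldots,t_k)=\sum f_k(e_{p_1q_1},\ldots,e_{p_kq_k})^{(0)}\,e^{(1)}_{q_1p_1}\cdots e^{(k)}_{q_kp_k}
$$
lists the values of $f_k$ on a basis. This identifies $k$-linear maps with elements of $B_{0[k]}$, and permuting the arguments amounts to permuting the sites $1,\ldots,k$. Since $f\br{[k]}=k!\,f_k^\sym(t_1,\ldots,t_k)$, the first two claims follow. For the two formulas, cut each ordering of $R$ into intervals as in the definitions of product and composition.
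\end{proof}

\subsection{Interpolation}

\begin{defn}
A \emph{family of order $n$} is a collection $Y=(Y_R)_{R\subseteq[n]}$ with $Y_R\in B_{0R}$ and $\sigma Y_R\sigma^{-1}=Y_{\sigma(R)}$ for all $\sigma\in\Sy_n$. Its \emph{differences} $\Delta Y_R$ are defined by either of the equivalent formulas
$$
 \Delta Y_R=\hbar^{-|R|}\sum_{J\subseteq R}(-1)^{|R\setminus J|}\,Y_J,
 \qquad Y_R=\sum_{J\subseteq R}\hbar^{|J|}\,\Delta Y_J .
$$
\end{defn}

Families are multiplied and inverted term by term. A polynomial $f$ gives the family $f(X)=(f(X_R))_R$. Expanding $X_R$ and applying inclusion-exclusion, we get
\begin{equation}
\label{eq:triangular}
 \Delta f(X)_R=f\br R+\sum_{k>|R|}\hbar^{k-|R|}\sum_{\{j_1,\ldots,j_k\}=R}f_k(t_{j_1},\ldots,t_{j_k}),
\end{equation}
where the last sum is over all $k$-tuples whose set of entries is $R$.

\begin{lem}
\label{lem:interpolation}
For every family $Y$ of order $n$ there is a unique symmetric polynomial $f$ of degree at most $n$ with $f(X)=Y$.
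\end{lem}

\begin{proof}
By equivariance, the condition is that $\Delta f(X)_{[r]}=\Delta Y_{[r]}$ for $0\le r\le n$. Both $\Delta Y_{[r]}$ and the sum over $k>r$ in \eqref{eq:triangular} commute with $\Sy_r$. So Lemma \ref{lem:bracket} gives a unique solution for $f_n,f_{n-1},\ldots,f_0$ in turn.
\end{proof}

We call $f$ the \emph{interpolating polynomial} of $Y$. For $d=1$ this is ordinary interpolation at the points $0,-1/N,\ldots,-n/N$.

Now fix $n$ and $d$, and let the families depend on $N$, which tends to infinity along some sequence. For $y\in\Mult[[B]]$, we write $Y\to y$ if $\Delta Y_R\to y\br R$ for every $R\subseteq[n]$.

\begin{lem}
\label{lem:limits}
\begin{enumerate}
\item If polynomials $f^N$ of bounded degree converge coefficientwise to $f$, then $f^N(X)\to f$.
\item If $Y\to y$, the interpolating polynomial of $Y$ converges to $(y^\sym_0,\ldots,y^\sym_n)$.
\item If $Y\to y$ and $Z\to z$, then $YZ\to yz$. If $y_0$ and all the $Y_R$ are invertible, then $Y^{-1}\to y^{-1}$.
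\end{enumerate}
\end{lem}

\begin{proof}
The first statement is immediate from \eqref{eq:triangular}. The second follows from the same formula by descending induction on the degree. For the third, multiply the expansions of $Y_R$ and $Z_R$ to get
$$
 \Delta(YZ)_R=\sum_{J\cup L=R}\hbar^{|J\cap L|}\,\Delta Y_J\,\Delta Z_L .
$$
Only disjoint pairs survive in the limit, which gives \eqref{eq:br_prod}. If $Z=Y^{-1}$ and $R\neq\emptyset$, the left side is zero, and the terms with $L=R$ add up to $Y_R\,\Delta Z_R$. Since $Y_R$ tends to $y_0$, induction on $|R|$ shows that $\Delta Z_R$ converges. The limits obey the recursion that \eqref{eq:br_prod} gives for $y^{-1}\br R$.
\end{proof}

\section{The S-transform of invariant random matrices}
\label{sec:finite}

\subsection{Expected minors}

We identify $M_N(B)$ with $B\otimes M_N(\CC)$, and write $A_{ij}\in B$ for the entries of $A\in M_N(B)$. All random matrices are assumed to have finite moments of every order, and $\E$ is the classical expectation.

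\begin{defn}
A random matrix $A\in M_N(B)$ is \emph{invariant} if $OAO^*$ has the same law as $A$ for every signed permutation matrix $O\in M_N(\CC)$. It is \emph{unitarily invariant} if this holds for every unitary $O\in M_N(\CC)$. For $0\le n\le N$, the \emph{matrix of expected minors} $F_n(A)\in B_{[n]}$ has the entries
$$
 F_n(A)_{\mathbf p,\mathbf q}=\E\det\big((A_{ij})_{p_iq_j}\big)_{1\le i,j\le n},\qquad \mathbf p,\mathbf q\in[d]^n,
$$
with $F_0(A)=1$.
\end{defn}

Expanding the determinant gives
\begin{equation}
\label{eq:F}
 F_n(A)=\sum_{\sigma\in\Sy_n}\sgn(\sigma)\,\E\big[A^{(1)}_{1\sigma(1)}\cdots A^{(n)}_{n\sigma(n)}\big]\,\sigma^{-1}.
\end{equation}

\begin{lem}
\label{lem:minors}
Let $A$ be invariant and $n\le N$.
\begin{enumerate}
\item $F_n(A)$ commutes with $\Sy_n$.
\item If $A'$ is invariant and independent of $A$, then $AA'$ is invariant and $F_n(AA')=F_n(A)F_n(A')$.
\item If $A$ is almost surely positive definite, then $F_n(A)$ is positive definite.
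\end{enumerate}
\end{lem}

\begin{proof}
For $\rho\in\Sy_n$, the array $(A_{\rho(i)\rho(j)})$ has the same law as $(A_{ij})$. A determinant is unchanged when its rows and columns are permuted together. Hence $F_n(A)_{\mathbf p\circ\rho,\mathbf q\circ\rho}=F_n(A)_{\mathbf p,\mathbf q}$, which is (1).

In (2), the invariance of $AA'$ follows from independence. Index the scalar rows and columns by $[N]\times[d]$ in lexicographic order, and let $L_{\mathbf p}=\{(1,p_1),\ldots,(n,p_n)\}$. By the Cauchy--Binet formula and independence,
$$
 F_n(AA')_{\mathbf p,\mathbf q}=\sum_{|L|=n}\E\det A[L_{\mathbf p},L]\ \E\det A'[L,L_{\mathbf q}] .
$$
Suppose that $L$ misses $\{i\}\times[d]$ for some $i\le n$. Conjugation by the sign change at $i$ then negates one row and no column of $A[L_{\mathbf p},L]$, so the term vanishes. The remaining sets are the $L_{\mathbf r}$, $\mathbf r\in[d]^n$, and (2) follows.

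Finally, $F_n(A)$ is the expectation of a principal submatrix of the exterior power $\bigwedge^nA$. This gives (3).
\end{proof}

By (1), we can place $F_{|R|}(A)$ on any set of sites $R$ without choosing an order. We denote the result by $F_R(A)\in B_R$.

\subsection{The twisted factorisation}

\begin{defn}[Finite S-transform]
\label{def:S}
Let $n<N$. An invariant matrix $A$ is \emph{$n$-regular} if $F_1(A),\ldots,F_{n+1}(A)$ are invertible. Its \emph{finite S-transform} of order $n$ is the symmetric polynomial $S^N_A\in\Mult[[B]]$ of degree at most $n$ such that
$$
 S^N_A(X_R)=F_{0R}(A)^{-1}F_R(A)\qquad\text{for all }R\subseteq[n].
$$
\end{defn}

\begin{rmk}
\begin{enumerate}
\item The polynomial exists and is unique by Lemma \ref{lem:interpolation}. It depends on $n$. Its values at $X_R$, and at $c^{-1}X_Rc$ for invertible $c\in B_R$, do not.
\item By Lemma \ref{lem:minors}, every product of independent, invariant, almost surely positive definite matrices is $(N-1)$-regular. Theorem \ref{thm:estimate} gives a criterion without positivity.
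\item For $d=1$ we have $\E\det(x-A)=\sum_n(-1)^n\binom NnF_n(A)\,x^{N-n}$. So $S^N_A(-n/N)$ is the value at $-(n+1)/N$ of the transform that \cite{AFPU} attaches to this polynomial.
\end{enumerate}
\end{rmk}

\begin{thm}
\label{thm:main}
Let $B=M_d(\CC)$, and let $A,A'\in M_N(B)$ be independent, invariant and $n$-regular. Then $AA'$ is $n$-regular, and for $X=X_R$ with $R\subseteq[n]$,
$$
 S^N_{AA'}(X)=S^N_{A'}(X)\;S^N_A\big(S^N_{A'}(X)^{-1}\,X\,S^N_{A'}(X)\big).
$$
\end{thm}

\begin{proof}
Regularity follows from Lemma \ref{lem:minors}(2). Put $c=F_R(A')\in B_R$. The same lemma and \eqref{eq:similarity} give
\begin{align*}
 S^N_{AA'}(X)&=F_{0R}(A')^{-1}\,F_{0R}(A)^{-1}F_R(A)\,c\\
 &=S^N_{A'}(X)\;c^{-1}S^N_A(X)\,c
 \;=\;S^N_{A'}(X)\;S^N_A(c^{-1}Xc).
\end{align*}
The element $X$ is a linear combination of permutations of $0R$, so it commutes with $F_{0R}(A')$ by Lemma \ref{lem:minors}(1). Since $c=F_{0R}(A')\,S^N_{A'}(X)$, we conclude that
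\begin{equation}
\label{eq:twist}
 c^{-1}Xc=S^N_{A'}(X)^{-1}\,X\,S^N_{A'}(X),
\end{equation}
and the theorem follows.
\end{proof}

Equation \eqref{eq:twist} explains the twist. Regard $X$ as a $d\times d$ matrix with noncommuting entries in $B_R$. Conjugating this matrix by the S-transform is the same as conjugating each of its entries by the matrix of expected minors.

\subsection{A fixed point equation}

It remains to show that $S^N$ is related to Dykema's transform. The link is an exact counterpart of \eqref{eq:Sigma}. We regard $M_N(B)$ as a $B$-valued probability space with $E_B(a)=\frac1N\sum_ia_{ii}$.

For a permutation $\sigma$, let $|\sigma|$ be the least number of transpositions with product $\sigma$. Put $\Omega_R=\sum_{\sigma\in\Sy_R}\hbar^{|\sigma|}\sigma$. Every permutation of $0R$ is uniquely of the form $\sigma$ or $t_j\sigma$, with $\sigma\in\Sy_R$ and $j\in R$, and $|t_j\sigma|=|\sigma|+1$. This gives Jucys' identity \cite{Juc}
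\begin{equation}
\label{eq:jucys}
 \Omega_{0R}=(1+X_R)\,\Omega_R .
\end{equation}
As $\|X_R\|\le|R|/N$, the element $\Omega_R$ is invertible whenever $|R|\le N$.

\begin{defn}
For $a\in M_N(B)$ and a finite set of sites $R$, let
\begin{equation}
\label{eq:G}
 G_R(a)=N^{-|R|}\sum_{\sigma\in\Sy_R}\sgn(\sigma)\sum_{\mathbf i\in[N]^R}\Big(\prod_{r\in R}a^{(r)}_{i_ri_{\sigma(r)}}\Big)\,\sigma^{-1}.
\end{equation}
Let $w_R(a)$ be the part of this sum in which $\sigma$ is a single cycle on $R$.
\end{defn}

The summand of $\sigma$ factorises over its cycles, so
\begin{equation}
\label{eq:partitions}
 G_R(a)=\sum_{\pi}\prod_{L\in\pi}w_L(a),
\end{equation}
where $\pi$ runs over all set partitions of $R$.

\begin{lem}
\label{lem:cycles}
For $J,R\subseteq[n]$ we have $w_{0J}(a)=\hbar^{|J|}M^a\br J$, and
$$
 G_{0R}(a)=\sum_{J\subseteq R}\hbar^{|J|}\,M^a\br J\,G_{R\setminus J}(a).
$$
In particular, $G_R(UaU^*)=G_R(a)$ for every unitary $U\in M_N(\CC)$.
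\end{lem}

\begin{proof}
Let $j_1,\ldots,j_k$ be distinct. Moving the transpositions to the right, we find
\begin{align*}
 M^a_k(t_{j_1},\ldots,t_{j_k})
 &=\frac1N\sum_{i_0,\ldots,i_k}a^{(0)}_{i_0i_1}\,t_{j_1}\,a^{(0)}_{i_1i_2}\cdots t_{j_k}\,a^{(0)}_{i_ki_0}\\
 &=\frac1N\sum_{i_0,\ldots,i_k}a^{(0)}_{i_0i_1}a^{(j_1)}_{i_1i_2}\cdots a^{(j_k)}_{i_ki_0}\;t_{j_1}\cdots t_{j_k}.
\end{align*}
The product $t_{j_1}\cdots t_{j_k}$ is the inverse of the cycle $(0\,j_1\cdots j_k)$, whose sign is $(-1)^k$. This proves the first formula. For the second, single out the block of $0$ in \eqref{eq:partitions}. The last claim holds because $M^{UaU^*}=M^a$.
\end{proof}

\begin{prop}
\label{prop:FG}
Let $A$ be unitarily invariant, let $n<N$, and put $G_R=\E\,G_R(A)$. Then $A$ is $n$-regular if and only if $G_R$ is invertible for $|R|\le n+1$. In that case
$$
 S^N_A(X_R)=(1+X_R)\,G_{0R}^{-1}\,G_R\qquad\text{for }R\subseteq[n].
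$$
\end{prop}

\begin{proof}
Let $r\le N$. The tensor $\E A^{\otimes r}$ commutes with $U^{\otimes r}$ for every unitary $U\in M_N(\CC)$. By Schur--Weyl duality, there are $\gamma_\rho\in B_{[r]}$ such that
\begin{equation}
\label{eq:schurweyl}
 \E\big[A^{(1)}_{i_1j_1}\cdots A^{(r)}_{i_rj_r}\big]=\sum_{\rho\in\Sy_r}\gamma_\rho\prod_{s=1}^r\delta(j_s,i_{\rho(s)}).
\end{equation}
Inserting this in \eqref{eq:F} gives $F_r(A)=\sum_\rho\sgn(\rho)\gamma_\rho\,\rho^{-1}$. Inserting it in \eqref{eq:G}, and putting $\tau=\rho\sigma^{-1}$, gives
$$
 G_{[r]}=\sum_{\rho,\sigma}\sgn(\sigma)N^{-|\rho\sigma^{-1}|}\gamma_\rho\,\sigma^{-1}
 =\sum_\rho\sgn(\rho)\gamma_\rho\,\rho^{-1}\sum_\tau\hbar^{|\tau|}\tau=F_r(A)\,\Omega_{[r]} .
$$
The first claim follows. Since $\Omega_R$ commutes with $X_R$, $F_R(A)$ and $F_{0R}(A)$, identity \eqref{eq:jucys} yields $G_{0R}=\Omega_RF_{0R}(A)(1+X_R)$ and $G_R=\Omega_RF_R(A)$. This proves the second claim.
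\end{proof}

\begin{rmk}
For unitarily invariant $A$, enlarging $B$ makes the transform a complete record of the moments up to its order. Let $m>n$ and suppose that $\tilde A=A\otimes1\in M_N(B\otimes M_m(\CC))$ is $n$-regular. Then $S^N_{\tilde A}$ determines
$F_r(\tilde A)=\sum_\rho\sgn(\rho)\gamma_\rho\,\rho^{-1}\otimes\rho^{-1}$ for $r\le n+1$. Permutations are linearly independent as operators on $(\CC^m)^{\otimes r}$, so we recover each $\gamma_\rho$. By \eqref{eq:schurweyl}, we recover the expectation of every polynomial of degree at most $n+1$ in the entries of $A$.
\end{rmk}

\begin{prop}
\label{prop:fixed}
Let elements $G_R\in B_R$ be given for $R\subseteq\{0,\ldots,n\}$, with $G_\emptyset=1$ and $\sigma G_R\sigma^{-1}=G_{\sigma(R)}$ for all permutations $\sigma$ of $\{0,\ldots,n\}$. Suppose that, for some $f\in\Mult[[B]]$,
\begin{equation}
\label{eq:recursion}
 G_{0R}=\sum_{J\subseteq R}\hbar^{|J|}\,f\br J\,G_{R\setminus J}\qquad\text{for all }R\subseteq[n].
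\end{equation}
Write $\Lambda_J=G_{0J}^{-1}G_J$ whenever this is defined. If $R\subseteq[n]$ and $G_L$ is invertible for all $|L|\le|R|$, then
\begin{equation}
\label{eq:fixed}
 G_R^{-1}G_{0R}=\sum_{k\ge0}\hbar^k\sum_{\substack{j_1,\ldots,j_k\in R\\ \mathrm{distinct}}}f_k\big(t_{j_1}\Lambda_{R_1},\ldots,t_{j_k}\Lambda_{R_k}\big),
 \qquad R_i=R\setminus\{j_1,\ldots,j_i\}.
\end{equation}
\end{prop}

\begin{proof}
The two factors in each term of \eqref{eq:recursion} live on disjoint sets of sites, and therefore commute. Hence
$$
 G_R^{-1}G_{0R}=\sum_{k\ge0}\hbar^k\sum_{j_1,\ldots,j_k\ \mathrm{distinct}}G_R^{-1}G_{R_k}\,f_k(t_{j_1},\ldots,t_{j_k}).
$$
Fix a tuple, and write $G_R^{-1}G_{R_k}=Q_1\cdots Q_k$ with $Q_i=G_{R_{i-1}}^{-1}G_{R_i}$. The element $Q_i$ involves none of the sites $0,j_1,\ldots,j_{i-1}$. By \eqref{eq:extension} it can be moved past the first $i-1$ arguments, so that
$$
 Q_1\cdots Q_k\,f_k(t_{j_1},\ldots,t_{j_k})=f_k(Q_1t_{j_1},\ldots,Q_kt_{j_k}).
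$$
Conjugation by $t_{j_i}$ sends $G_{0R_i}$ to $G_{R_{i-1}}$ and fixes $G_{R_i}$. Thus $Q_it_{j_i}=t_{j_i}\Lambda_{R_i}$, as required.
\end{proof}

\begin{ex}
\label{ex:examples}
\begin{enumerate}
\item Let $A=1\otimes UpU^*$, where $U$ is a Haar unitary and $p$ is a projection of rank $\alpha N$, with $\alpha<1$. Then $G_R=\sum_\sigma\alpha^{|R|-|\sigma|}\hbar^{|\sigma|}\sigma$, so $G_{0R}=(\alpha+X_R)G_R$. Therefore
$$
 S^N_A(X_n)=(1+X_n)(\alpha+X_n)^{-1}\qquad\text{for }n<\alpha N .
$$
An invertible constant $A'=\beta\otimes1$ has $S^N_{A'}=\beta^{-1}$. Here $AA'=A'A$, but the two transforms do not commute at $X_1$ if $\alpha N>1$ and $\beta$ is not scalar. So the twist in Theorem \ref{thm:main} cannot be dropped.

\item Let $A_{ii}=\beta\in B$, and let the pairs $(A_{ij},A_{ji})$, $i<j$, be independent, with a common law that is invariant under negation and under exchange of the two entries. Such a block Wigner matrix is invariant; it may be real, sparse or non-Hermitian. Put $\eta(x)=N\,\E[A_{12}xA_{21}]$. Only involutions contribute to \eqref{eq:F}, so the $F_R(A)$ satisfy \eqref{eq:recursion} with $f=(\beta,\eta,0,\ldots)$. If $A$ is $n$-regular, we obtain
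$$
 S^N_A(X_R)^{-1}=\beta+\hbar\sum_{j\in R}\eta\big(t_j\,S^N_A(X_{R\setminus\{j\}})\big),\qquad R\subseteq[n].
$$
This is a finite form of the equation $S^{-1}=\beta+\eta\circ(IS)$ for a semicircular element.
\end{enumerate}
\end{ex}

\section{Operator-valued free probability}
\label{sec:free}

Unlike Theorem \ref{thm:main}, the results on random matrices in this section use unitary invariance.

\subsection{Comparison with Dykema's transform}

Call $a\in M_N(B)$ \emph{$\kappa$-admissible} if $\|a\|\le1$, $E_B(a)$ is invertible, and $\|E_B(a)^{-1}\|\le\kappa$. Necessarily $\kappa\ge1$. After rescaling, every matrix with invertible expectation is $\kappa$-admissible for some $\kappa$.

\begin{thm}
\label{thm:estimate}
Let $a,b\in M_N(B)$ be $\kappa$-admissible, and let $U,U'$ be independent Haar unitaries of size $N$. Put $A=UaU^*$, $A'=U'bU'^*$ and $X=X_n$.
\begin{enumerate}
\item If $n\le N/(16\kappa^2)$, then $A$ is $n$-regular and
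$$
 \big\|S^N_A(X)-S_a(X)\big\|\le200\,\kappa^5\,\frac n{N^2}.
$$
\item If $n\le N/(32\kappa^3)$, then $AA'$ is $n$-regular and
$$
 \big\|S^N_{AA'}(X)-S_b(X)\,S_a\big(S_b(X)^{-1}XS_b(X)\big)\big\|\le2000\,\kappa^8\,\frac n{N^2}.
$$
\end{enumerate}
The series $S_a$ and $S_b$ converge at the points where they are evaluated.
\end{thm}

By \eqref{eq:dykema}, part (2) compares the random product $AA'$ with the product of free copies of $a$ and $b$. The proof takes two lemmas. We work in $B\otimes C$ for a full matrix algebra $C$. Since $E_B\otimes\mathrm{id}_C$ is a contraction,
\begin{equation}
\label{eq:cb}
 \|M^a_k(Y_1,\ldots,Y_k)\|\le\|Y_1\|\cdots\|Y_k\| .
\end{equation}
The Neumann series shows that
\begin{equation}
\label{eq:neumann}
 \|W-E_B(a)\|\le\frac1{7\kappa}\quad\Longrightarrow\quad\|W\|\le\frac87\ \text{ and }\ \|W^{-1}\|\le\frac{7\kappa}6<2\kappa .
\end{equation}
We also use that, for $0\le q\le1/(8\kappa)$,
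\begin{equation}
\label{eq:q}
 \frac q{1-q}\le\frac1{7\kappa},\qquad\frac1{(1-q)^2}\le\frac43,\qquad\frac1{(1-q)^3}\le\frac32 .
\end{equation}

\begin{lem}
\label{lem:analytic}
Let $a$ be $\kappa$-admissible, and let $Y,Y'\in B\otimes C$ have norm at most $1/(16\kappa^2)$. Then $\Sigma_a(Y)$ converges, $\Sigma_a(Y)^{-1}=M^a(Y\Sigma_a(Y))$, and
$$
 \|\Sigma_a(Y)^{-1}-E_B(a)\|\le\frac1{7\kappa},\qquad\|\Sigma_a(Y)-\Sigma_a(Y')\|\le16\kappa^3\,\|Y-Y'\| .
$$
\end{lem}

\begin{proof}
If $\|Z\|\le2\kappa$, then $\|YZ\|\le1/(8\kappa)$, so $\|M^a(YZ)-E_B(a)\|\le1/(7\kappa)$ by \eqref{eq:cb} and \eqref{eq:q}. By \eqref{eq:neumann}, the map $\Phi_Y(Z)=M^a(YZ)^{-1}$ sends the ball of radius $2\kappa$ into the ball of radius $7\kappa/6$. The same bounds give
$$
 \|\Phi_Y(Z)-\Phi_{Y'}(Z')\|\le4\kappa^2\cdot\frac43\,\|YZ-Y'Z'\|\le\frac{32}3\kappa^3\,\|Y-Y'\|+\frac13\,\|Z-Z'\| .
$$
So $\Phi_Y$ has a unique fixed point in the ball, and the fixed points satisfy the two stated inequalities.

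There is room in these estimates, so $\Phi_{\zeta Y}$ is a uniform contraction of the same ball for $\zeta$ in a disc of radius slightly larger than one. Its fixed point is holomorphic in $\zeta$, as a uniform limit of iterates. The Taylor coefficients obey the recursion \eqref{eq:Sigma}, so they are the $(\Sigma_a)_k(Y,\ldots,Y)$. Now take $\zeta=1$.
\end{proof}

To treat products we need the comparison at the twisted point $c^{-1}Xc$ of \eqref{eq:twist}. The condition number of $c$ can be exponential in $n$, so it is not enough to conjugate the estimate at $X$. We build the conjugation into the norm instead.

\begin{lem}
\label{lem:comparison}
Let $a$ be $\kappa$-admissible and $A=UaU^*$. Let $c\in B_{[n]}$ be invertible, and put $\|Z\|_c=\|c^{-1}Zc\|$ on $B_{0[n]}$. Suppose that $\theta\ge1$, that $\|t_j\|_c\le\theta$ for all $j\in[n]$, and that $n\le N/(16\kappa^2\theta)$. Then $A$ is $n$-regular, and for every $R\subseteq[n]$,
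$$
 \|S^N_A(X_R)-S_a(X_R)\|_c\le200\,\kappa^5\theta^2\frac n{N^2},\qquad
 \|S^N_A(X_R)\|_c\le\frac{5\kappa}4,\qquad\|S^N_A(X_R)^{-1}\|_c\le\frac54 .
$$
\end{lem}

\begin{proof}
The norm $\|\cdot\|_c$ is submultiplicative and agrees with the operator norm at the site $0$. By \eqref{eq:similarity}, the bounds \eqref{eq:cb} and \eqref{eq:neumann} and Lemma \ref{lem:analytic} all hold for it. Put $h=\theta/N$ and $q=2\kappa nh$. Then
$$
 \|\hbar t_j\|_c\le h,\qquad\|X_R\|_c\le nh\le\frac1{16\kappa^2},\qquad q\le\frac1{8\kappa}.
$$
By Lemma \ref{lem:cycles}, Proposition \ref{prop:fixed} applies to $G_R=\E\,G_R(A)=G_R(a)$, with $f=M^a$.

We first show by induction on $|R|$ that $G_{0R}$ is invertible and $\|\Lambda_R^{-1}-E_B(a)\|_c\le1/(7\kappa)$. Suppose this holds for all smaller subsets $J$ of $[n]$. Then $G_L$ is invertible for $|L|\le|R|$, and $\|\Lambda_J\|_c\le2\kappa$. So \eqref{eq:fixed} gives
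$$
 \|G_R^{-1}G_{0R}-E_B(a)\|_c\le\sum_{k\ge1}(nh)^k(2\kappa)^k=\frac q{1-q}\le\frac1{7\kappa},
$$
and \eqref{eq:neumann} completes the induction. By Proposition \ref{prop:FG}, $A$ is $n$-regular and $S^N_A(X_R)=(1+X_R)\Lambda_R$. The last two bounds of the lemma follow, since $\frac{17}{16}\cdot\frac76$ and $\frac87\cdot\frac{16}{15}$ are less than $\frac54$.

Now let $\delta=\max_{R\subseteq[n]}\|\Lambda_R-\Sigma_a(X_R)\|_c$. We compare the expression \eqref{eq:fixed} for $\Lambda_R^{-1}$ with
$$
 \Sigma_a(X_R)^{-1}=\sum_{k\ge0}\hbar^k\sum_{j_1,\ldots,j_k\in R}M^a_k\big(t_{j_1}\Sigma_a(X_R),\ldots,t_{j_k}\Sigma_a(X_R)\big).
$$
At most $\binom k2n^{k-1}$ tuples have a repeated entry. Their total contribution has norm at most
$$
 \sum_{k\ge2}\binom k2n^{k-1}(2\kappa h)^k=\frac{4\kappa^2nh^2}{(1-q)^3}\le6\kappa^2nh^2 .
$$
For a tuple with distinct entries, $\|X_{R_i}-X_R\|_c\le ih$. Lemma \ref{lem:analytic} then gives $\|\Lambda_{R_i}-\Sigma_a(X_R)\|_c\le\delta+16\kappa^3ih$. Changing one argument at a time, we see that these tuples contribute to the difference at most
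$$
 \sum_{k\ge1}(nh)^k(2\kappa)^{k-1}\Big(k\delta+16\kappa^3h\binom{k+1}2\Big)
 =\frac{nh\,\delta}{(1-q)^2}+\frac{16\kappa^3nh^2}{(1-q)^3}\le\frac43nh\,\delta+24\kappa^3nh^2 .
$$
Passing to inverses costs a factor of at most $4\kappa^2$. Hence
$$
 \delta\le4\kappa^2\Big(\frac43nh\,\delta+30\kappa^3nh^2\Big)\le\frac\delta3+120\kappa^5nh^2,
$$
so $\delta\le180\kappa^5nh^2$. Multiplying by $1+X_R$, whose norm is at most $\frac{17}{16}$, gives the first bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:estimate}]
Part (1) is Lemma \ref{lem:comparison} with $c=1$ and $\theta=1$.

For (2), put $\varepsilon=n/N^2$, $P=S^N_{A'}(X)$ and $P_0=S_b(X)$. By (1), $\|P-P_0\|\le200\kappa^5\varepsilon$. By the two lemmas and \eqref{eq:neumann}, $P$ and $P_0$ have norm at most $5\kappa/4$, and their inverses have norm at most $5/4$. So $Y=P^{-1}XP$ and $Y_0=P_0^{-1}XP_0$ have norm at most $2\kappa n/N\le1/(16\kappa^2)$, and
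$$
 \|Y-Y_0\|\le\Big(\frac{125}{64}\kappa+\frac54\Big)\|X\|\,\|P-P_0\|\le25\kappa^3\varepsilon .
$$
On the ball of radius $1/(16\kappa^2)$, Lemma \ref{lem:analytic} shows that $S_a=(1+I)\Sigma_a$ is bounded by $5\kappa/4$ and is $20\kappa^3$-Lipschitz. Thus $\|S_a(Y)-S_a(Y_0)\|\le500\kappa^6\varepsilon$.

Let $c=F_{[n]}(A')$, so that $Y=c^{-1}Xc$ by \eqref{eq:twist}. For $j\in[n]$, let $J=[n]\setminus\{j\}$ and
$$
 Q=c^{-1}F_J(A')=t_j\,S^N_{A'}(X_J)\,t_j .
$$
As $F_J(A')$ commutes with $t_j$, we have $c^{-1}t_jc=Qt_jQ^{-1}$, which has norm at most $\frac{25}{16}\kappa$. Lemma \ref{lem:comparison} therefore applies with $\theta=2\kappa$. Together with \eqref{eq:similarity}, it gives $\|S^N_A(Y)-S_a(Y)\|\le800\kappa^7\varepsilon$.

By Theorem \ref{thm:main}, $AA'$ is $n$-regular and $S^N_{AA'}(X)=P\,S^N_A(Y)$. Altogether,
$$
 \|P\,S^N_A(Y)-P_0\,S_a(Y_0)\|\le\frac{5\kappa}4\big(800\kappa^7+500\kappa^6+200\kappa^5\big)\varepsilon\le2000\,\kappa^8\varepsilon,
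$$
which is (2).
\end{proof}

\begin{rmk}
Some restriction on $n/N$ in terms of $\kappa$ is necessary. For $d=1$, the projection in Example \ref{ex:examples}(1) has $\kappa=1/\alpha$, and $F_{n+1}(A)=0$ for $N/\kappa\le n<N$. We have not tried to optimise the constants or the powers of $\kappa$.
\end{rmk}

\subsection{The limit of large size}

We now fix $d$ and $n$, and identify the limit of the coefficients of $S^N$. Write $A=\sum_{p,q}e_{pq}\otimes A^{pq}$ with $A^{pq}\in M_N(\CC)$, and let $\cum_\ell$ denote the classical joint cumulant of order $\ell$.

\begin{prop}
\label{prop:limit}
Let $A=A_N\in M_N(B)$ be unitarily invariant, for a sequence of sizes $N\to\infty$. Let $a$ be a $B$-valued random variable with invertible expectation. Suppose that
\begin{enumerate}
\item $\E\,M^A_k\to M^a_k$ for every $k\ge0$;
\item $\cum_\ell(\Tr W_1,\ldots,\Tr W_\ell)=o(N)$ for all $\ell\ge2$ and all fixed words $W_i$ in the matrices $A^{pq}$.
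\end{enumerate}
Then $A$ is $n$-regular for large $N$, and $S^N_A(X)\to S_a$ as a family of order $n$. In particular, $(S^N_A)_k\to(S_a^\sym)_k$ for $k\le n$.
\end{prop}

\begin{proof}
Let $G_R=\E\,G_R(A)$. The factors in \eqref{eq:partitions} live on disjoint sets of sites, so we can apply the classical moment-cumulant formula entry by entry. This gives
$$
 G_R=\sum_\pi\prod_{J\in\pi}\bar w_J,\qquad
 \bar w_J=\sum_{\{L_1,\ldots,L_\ell\}}\cum_\ell\big(w_{L_1}(A),\ldots,w_{L_\ell}(A)\big),
$$
where the sums are over the set partitions of $R$ and of $J$. The entries of $N^{|L|}w_L(A)$ are linear combinations of traces of words in the $A^{pq}$, with coefficients independent of $N$. Lemma \ref{lem:cycles} and the two assumptions therefore give
$$
 \hbar^{-|J|}\,\bar w_{0J}=\E\,M^A\br J+\frac{o(N)}N\longrightarrow M^a\br J .
$$
The $\bar w_{0J}$ are equivariant under permutations. By Lemma \ref{lem:bracket}, $\bar w_{0J}=\hbar^{|J|}f^N\br J$ for symmetric series $f^N$ that converge coefficientwise to $(M^a)^\sym$. Hence \eqref{eq:recursion} holds with $f=f^N$. Moreover $G_R$ tends to $E_B(a)^{\otimes R}$, so $A$ is $n$-regular for large $N$.

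We show by induction on $r\le n$ that $\Lambda\to\Sigma_a$ as a family of order $r$. Expanding each $\Lambda_{R_i}$ in \eqref{eq:fixed} into differences yields
$$
 \Lambda_R^{-1}=\sum\hbar^{k+|L_1|+\cdots+|L_k|}\,f^N_k\big(t_{j_1}\Delta\Lambda_{L_1},\ldots,t_{j_k}\Delta\Lambda_{L_k}\big).
$$
The sum is over $k\ge0$, distinct $j_1,\ldots,j_k\in R$, and subsets $L_i\subseteq R$ avoiding $j_1,\ldots,j_i$. The summands do not depend on $R$. So $\hbar^{|R|}\Delta(\Lambda^{-1})_R$ is the sum of the terms in which the $j_i$ and the $L_i$ together cover $R$.

In such a term the exponent of $\hbar$ is at least $|R|$, with equality exactly when the sets $\{j_i\}$ and $L_i$ are all disjoint. Also $|L_i|<|R|$, so the induction hypothesis applies to $\Delta\Lambda_{L_i}$ when $|R|\le r$. By \eqref{eq:br_comp} and \eqref{eq:Sigma},
$$
 \Delta(\Lambda^{-1})_R\longrightarrow\big((M^a)^\sym\circ(I\Sigma_a)\big)\br R=\big(M^a\circ(I\Sigma_a)\big)\br R=\Sigma_a^{-1}\br R .
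$$
Lemma \ref{lem:limits}(3) completes the induction. Finally, $S^N_A(X)=(1+X)\Lambda\to(1+I)\Sigma_a=S_a$ by Proposition \ref{prop:FG} and Lemma \ref{lem:limits}.
\end{proof}

We use the following published facts. Take two finite families of deterministic $N\times N$ matrices, each with a limit distribution under the normalised trace, and conjugate them by two independent Haar unitaries. The resulting families are asymptotically free \cite{Voi91}. Moreover, all classical cumulants of order at least two of unnormalised traces of words in them stay bounded \cite[Section 3]{MSnS}. Finally, $d\times d$ matrices whose families of entries are free are free over $M_d(\CC)$ \cite[Chapter 9]{MS}.

The next statement is Dykema's theorem, in the form given in \cite{ER}. We derive it to show that it is a consequence of Theorem \ref{thm:main}; it has not been used in any proof above.

\begin{coroll}
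\label{cor:dykema}
Let $B$ be any unital algebra over a field of characteristic zero. Then \eqref{eq:dykema} holds for all $a,b$ that are free over $B$ and have invertible expectations.
\end{coroll}

\begin{proof}
Suppose first that $B=M_d(\CC)$ and that $a,b$ have the distributions of matrices $\hat a,\hat b\in M_m(B)$. For $N$ a multiple of $m$, repeat these matrices along the diagonal, and conjugate by independent Haar unitaries to obtain $A,A'\in M_N(B)$. By the facts just quoted, Proposition \ref{prop:limit} applies to $A$, $A'$ and $AA'$, with limits $a$, $b$ and $ab$.

Fix $n$, and let $T^N$ be the interpolating polynomial of $S^N_{A'}(X)^{-1}$. By Lemma \ref{lem:limits}, it converges to the truncation of $(S_b^{-1})^\sym$. The polynomials
$$
 S^N_{AA'}-S^N_{A'}\cdot S^N_A\circ(T^N\cdot I\cdot S^N_{A'})
$$
have bounded degree and convergent coefficients. By Theorem \ref{thm:main}, they vanish at $X_R$ for all $R\subseteq[n]$. By Lemmas \ref{lem:limits}(1) and \ref{lem:bracket}, the symmetrisation of their limit vanishes in degrees at most $n$. As $n$ is arbitrary, the difference $D$ of the two sides of \eqref{eq:dykema} satisfies $D^\sym=0$.

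Apply this conclusion to $a\otimes1$ and $b\otimes1$ over $B\otimes M_{k+1}(\CC)$. All the series are then replaced by their extensions \eqref{eq:extension}. At $Y=\sum_{i=1}^kx_i\otimes e_{i,i+1}$ we get
$$
 0=D_k(Y,\ldots,Y)=D_k(x_1,\ldots,x_k)\otimes e_{1,k+1}.
$$
Thus $D=0$ for matrix distributions. Lemma \ref{lem:transfer} below gives the general case.
\end{proof}

\appendix

\section{From matrices to arbitrary algebras}
\label{app:general}

Distributions of matrices are tracial, while those in \eqref{eq:dykema} need not be. We show that nothing is lost.

\begin{lem}
\label{lem:transfer}
Suppose that \eqref{eq:dykema} holds over every $B=M_d(\CC)$, for all free $a,b$ with invertible expectations that have the distributions of matrices in some $M_N(B)$. Then it holds over every unital algebra in characteristic zero, for all free $a,b$ with invertible expectations.
\end{lem}

\begin{proof}
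Fix a degree $m$, and write $f=M^a$ and $g=M^b$. Let $D_m(x_1,\ldots,x_m)$ be the term of degree $m$ in the difference of the two sides of \eqref{eq:dykema}. By the definition of freeness and by \eqref{eq:Sigma}, it is given by a universal expression. This is an integer combination of terms built from $1$, the $x_i$, $f_0^{\pm1}$ and $g_0^{\pm1}$ by means of products and of the maps $f_k,g_k$ with $1\le k\le m$. We use this expression to define $D_m$ for all series $f,g$ with invertible constant terms.

\emph{Step 1: cyclic series over $M_d(\CC)$.} Call $f$ \emph{cyclic} if each form $\Tr(x_0f_k(x_1,\ldots,x_k))$ is invariant under cyclic permutations of $x_0,\ldots,x_k$. Let $\mathcal V$ be the finite-dimensional space of cyclic series truncated at degree $m$. Let $\mathcal M\subseteq\mathcal V$ be the set of truncated moment series of matrices over $B$ of all sizes. It contains $0$, and direct sums show that it is closed under rational convex combinations.

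For $y_0,\ldots,y_k\in B$, consider $\hat a=\sum_iy_i\otimes e_{i,i+1}$, with indices modulo $k+1$. Then $M^{\hat a}_j=0$ for $j<k$, and
$$
 M^{\hat a}_k(x_1,\ldots,x_k)=\frac1{k+1}\sum_{i=0}^ky_ix_1y_{i+1}\cdots x_ky_{i+k}.
$$
Every $k$-linear map on $M_d(\CC)$ is a sum of maps $y_0x_1y_1\cdots x_ky_k$. So every cyclic one is a sum of maps of the displayed form. By triangularity, $\mathcal M$ spans $\mathcal V$ over $\mathbb R$. Its closure is convex and contains $0$, so it has nonempty interior.

Now $D_m$ is a rational function on $\mathcal V\times\mathcal V$, regular where $f_0$ and $g_0$ are invertible. Any two matrices can be brought to a common size by repetition, so $D_m$ vanishes at all such points of $\mathcal M\times\mathcal M$. Hence it vanishes for all cyclic $f,g$ with invertible constant terms.

\emph{Step 2: normalisation.} Let $B$ be arbitrary. For invertible $\alpha,\beta\in B$ and a variable $u$ with invertible expectation, $M^{\alpha u\beta}=\alpha\cdot M^u\circ(\beta I\alpha)\cdot\beta$. Then \eqref{eq:Sigma} gives
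$$
 S_{\alpha u\beta}=\beta^{-1}\cdot S_u\circ(\beta I\beta^{-1})\cdot\alpha^{-1}.
$$
Applying this to $\alpha a$, $b\beta$ and $\alpha ab\beta$ shows that \eqref{eq:dykema} for $(a,b)$ implies \eqref{eq:dykema} for $(\alpha a,b\beta)$. So we may assume that $f_0=g_0=1$.

\emph{Step 3: the universal case.} Let $\mathcal F$ be the free unital associative $\mathbb Q$-algebra on $x_1,\ldots,x_m$ with additional multilinear operations $f_k,g_k$, $1\le k\le m$. It suffices to show that $D_m(x_1,\ldots,x_m)=0$ in $\mathcal F$. Grade $\mathcal F$ by the number of symbols $x_i,f_k,g_k$ in a monomial. Each graded piece is finite-dimensional, and the piece of degree zero is $\mathbb Q1$.

Let $C$ be the quotient of $\CC\otimes\mathcal F$ by all degrees higher than those occurring in the expression for $D_m$. The operations descend to $C$. We have $C=\CC1\oplus\mathfrak n$, where the nilpotent ideal $\mathfrak n$ contains all values of the $f_k$ and $g_k$, $k\ge1$. Embed $C$ unitally in some $M_d(\CC)$ by the regular representation. Then $\Tr$ vanishes on $\mathfrak n$.

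Choose a linear projection $p:M_d(\CC)\to C$. Define a cyclic series $\tilde f$ over $M_d(\CC)$ by $\tilde f_0=1$ and, for $1\le k\le m$,
$$
 \Tr\big(y_0\tilde f_k(y_1,\ldots,y_k)\big)=\sum_{i=0}^k\Tr\big(y_i\,f_k(p(y_{i+1}),\ldots,p(y_{i+k}))\big),
$$
with indices modulo $k+1$. If $y_1,\ldots,y_k\in C$, the terms with $i\ge1$ are traces of elements of $\mathfrak n$ and vanish. So $\tilde f_k$ extends $f_k$. Extend $g$ in the same way. By Step 1, $D_m(x_1,\ldots,x_m)$ is zero in $C$. By the choice of $C$, it is zero in $\mathcal F$.
\end{proof}

\end{document}
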